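# When can per-sample rankings be merged? A dichotomy for eAUC under a fixed label hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article we determine how far the optimality of HierLPR extends beyond trees. We fix the labels and an arbitrary constraint on which label sets may be reported, and let the number $M$ of samples grow. The local precision rates are arbitrary inputs in $[0,1]$. Every constraint falls into one of two classes. In the first, ranking each sample separately and merging the results maximizes eAUC. In the second, this procedure can lose $\Omega(M^2)$, and it is NP-hard to come within an additive $M^{-\gamma}$ of the optimum, for every $\gamma>0$. The exponent is sharp, since additive error $O(\log^4M)$ is attainable in polynomial time for every fixed constraint. We describe the two classes explicitly for directed acyclic graphs in which a label needs at least one of its parents. Hardness already occurs with four labels and one edge more than a forest.

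## 1 Introduction

Hierarchical multi-label classification assigns to each sample a set of labels taken from a tree or a directed acyclic graph (DAG). Ho et al. (2018) give each (sample, label) pair a local precision rate (LPR) and place all pairs in one ranking that respects the hierarchy. They measure the ranking by eAUC, a surrogate for the area under the hit curve, and prove that their algorithm HierLPR maximizes it on forests.

For a DAG, they keep one parent of each label, run HierLPR on every resulting forest, and take the best outcome. This enforces the OR constraint, under which a label needs at least one parent. The alternative is the AND constraint, under which it needs all of them (Bi and Kwok, 2011; Ye et al., 2022). The enumeration is cheap because the hierarchy is small and fixed. However, eAUC is pooled over samples, so the best choice of parents for one sample may depend on the others.

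Maximizing eAUC is equivalent to minimizing the weighted completion time of unit jobs on one machine. In that language, Horn (1972) solved the forest case. The decomposition theorem of Sidney (1975), generalized to submodular costs by Fokkink et al. (2019), shows that samples can be treated separately under any AND constraint. The OR problem is strongly NP-hard when the graph is part of the input (Johannes, 2005), even if it is bipartite (Happach and Schulz, 2020). Happach et al. (2021) give a 4-approximation for the minimization version on in-forests. The closest lower bound we know is that of Wang and Averbakh (2022), who prove that the related network construction problem is NP-hard on cactus graphs. These results do not decide which fixed hierarchies become hard as samples accumulate.

In this article, we decide this for every constraint on the reportable label sets. Theorem 1 shows that either merging separately optimized samples is always optimal, or the problem is strongly NP-hard. Thus, unless P = NP, no polynomial-time algorithm is exact for any fixed constraint beyond those on which merging already is. The reduction may vary only the LPRs, since the hierarchy is prescribed and every call has unit length. Theorem 2 identifies the tractable DAGs under the OR constraint. They include constraints that are not closed under intersection, so the boundary differs from the one suggested by Sidney's theorem. Theorem 3 gives an approximation that matches the lower bound up to a factor $M^{o(1)}$.

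Section 2 fixes notation and expresses eAUC through the blocks formed by HierLPR. Section 3 states and proves the three theorems, with two lemmas deferred to the appendices. Section 4 works out small examples, and Section 5 concludes.

## 2 Notation and related concepts

### 2.1 Notation

Let $E$ be a set of $K$ labels. A *constraint* is a family $\mathcal F$ of subsets of $E$. An order of $E$ is *admissible* if all its prefixes, including $\emptyset$ and $E$, belong to $\mathcal F$. We say that an order *passes through* its prefixes. We assume that an admissible order exists, and discard the members of $\mathcal F$ through which none passes.

For a DAG $H$, a *root* is a label without parents. The family $\mathcal F_{\rm AND}(H)$ consists of the sets that contain all parents of each member. The family $\mathcal F_{\rm OR}(H)$ consists of the sets that contain at least one parent of each non-root member.

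The input is a list of rational LPR vectors $w_1,\dots,w_M\in[0,1]^E$. As in Ho et al. (2018), these need not decrease along the hierarchy. A ranking of the $n=KM$ (sample, label) pairs is *consistent* if it induces an admissible order on every sample. We maximize
$$
\mathrm{eAUC}=\sum_{k=1}^n(n-k+1)\,LPR_{(k)}
$$
over consistent rankings and call the maximum OPT.

An increasing affine change of all LPRs changes eAUC in an increasing affine way. We may therefore use LPRs outside $[0,1]$ in proofs and rescale afterwards. We write $w(S)=\sum_{j\in S}w(j)$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $\mathcal F$.

### 2.2 Blocks and profiles

Let $\sigma$ be an order with prefixes $A_0,\dots,A_K$. Its *own value* at $w$ is $e_\sigma(w)=\sum_kw(A_k)$, the eAUC of this sample alone. An admissible order with the largest own value is a *best order*.

The vertices of the least concave majorant of the points $(k,w(A_k))$ cut $\sigma$ into *blocks* with strictly decreasing averages. Let $\bar w(j)$ be the average of the block containing $j$. Define
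$$
\phi_\sigma(w,t)=\max_k\{w(A_k)-tk\}=\sum_j(\bar w(j)-t)_+,
\qquad
N_\sigma(w,t)=\#\{j:\bar w(j)>t\}.
$$
We call $N_\sigma(w,\cdot)$ the *profile* of $\sigma$.

Suppose that an order $\sigma_m$ is prescribed for each sample. An optimal interleaving sorts all blocks by decreasing average. This is the Chain-Merge algorithm (Ho et al., 2018, Theorem 1; Horn, 1972). The eAUC of a ranking is the sum of all LPRs plus, for every two positions, the LPR in the earlier one. Hence the merged ranking has value
$$
V=\sum_m e_{\sigma_m}(w_m)+\sum_{m<m'}\sum_{j,j'}\max\{\bar w_m(j),\bar w_{m'}(j')\}. \tag{2.1}
$$

We use (2.1) in two forms. First, up to terms that do not depend on $\sigma_m$, it equals
$$
e_{\sigma_m}(w_m)+\sum_{m'\ne m}\sum_{j'}\phi_{\sigma_m}\big(w_m,\bar w_{m'}(j')\big). \tag{2.2}
$$
Say that $\sigma$ *dominates* $\rho$ at $w$ if $e_\sigma(w)\ge e_\rho(w)$ and $\phi_\sigma(w,\cdot)\ge\phi_\rho(w,\cdot)$. By (2.2), replacing an order by one that dominates it never decreases $V$.

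Second, the identity $\max(a,b)=a+b-\min(a,b)$ gives
$$
V=\text{const}+\sum_m e_{\sigma_m}(w_m)-\sum_{m<m'}\big\langle N_{\sigma_m}(w_m,\cdot),N_{\sigma_{m'}}(w_{m'},\cdot)\big\rangle. \tag{2.3}
$$
The inner product is that of $L^2$ on a bounded interval containing all LPRs, and the constant does not depend on the orders. Such inner products are a known tool in scheduling (Skutella, 2001; Cole et al., 2011).

## 3 Methods

### 3.1 A criterion for merging

The following procedure extends HierLPR to any constraint. Under the OR constraint, its first step amounts to trying every choice of parents for the given sample.

> **Algorithm 1** (Separate and merge).
> **Input:** LPR vectors $w_1,\dots,w_M$.
> 1. For each $m$, find a best order for $w_m$.
> 2. Apply Chain-Merge to these $M$ orders.
>
> **Output:** a consistent ranking.

A *maximizer at $(w,t)$* is a set $S\in\mathcal F$ that maximizes $w(S)-t|S|$. An admissible order is *extremal* for $w$ if it passes through a maximizer at $(w,t)$ for every $t$. We call $\mathcal F$ **mergeable** if, for every $w$, every best order is extremal.

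It suffices to check this when the best order is unique. Indeed, a best order $\sigma$ becomes the unique one after adding a small vector that strictly decreases along $\sigma$, and extremality is preserved under limits.

Call a sample *sorted* if its LPRs are nonincreasing along some admissible order. That order dominates all others. Hence, if $s$ samples are unsorted, exhaustive search finds OPT in time $2^{O(s)}$ times a polynomial.

**Theorem 1.** *Fix a constraint $\mathcal F$. If $\mathcal F$ is mergeable, Algorithm 1 maximizes eAUC using $O(M\log M)$ arithmetic operations. Otherwise the following hold.*

1. *For all large $M$, there is an input on which Algorithm 1 falls short of OPT by $\Omega(M^2)$.*
2. *Maximizing eAUC is strongly NP-hard. For every $\gamma>0$, it is NP-hard to find a consistent ranking of value at least $\mathrm{OPT}-M^{-\gamma}$.*
3. *Under the Exponential Time Hypothesis (ETH), no exact algorithm runs in time $2^{o(s)}$ times a polynomial in the input size, where $s$ is the number of unsorted samples.*

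**Proof.** If $\mathcal F$ is mergeable, a best order dominates all admissible orders. Replacing the orders of an optimal solution one at a time proves optimality. Sorting the blocks gives the running time. From now on, $\mathcal F$ is not mergeable.

*The loss of Algorithm 1.* Take $w\in[0,1]^E$ whose unique best order $\sigma$ is not extremal. Then $\phi_\tau(w,t)=\phi_\sigma(w,t)+\delta$ for some admissible $\tau$, some $t$ and some $\delta>0$. Necessarily $t\in[0,1]$ and $\delta\le K$.

Use $k=\lfloor\delta M/(2K)\rfloor$ copies of $w$ and $M-k$ samples with all LPRs equal to $t$. By (2.1), changing every copy from $\sigma$ to $\tau$ gains at least
$$
k(M-k)K\delta-kK^2-k^2K^2/2=\Omega(M^2). \tag{3.1}
$$
This proves part 1.

*Passing to a minimal constraint.* If an admissible order passes through $A\subsetneq A'$, the *minor* $\mathcal F[A,A']$ is the constraint on $A'\setminus A$ whose admissible orders are the ways of going from $A$ to $A'$ within $\mathcal F$, one label at a time. A minor of a minor is a minor.

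An input for a minor, with LPRs in $[0,1]$, extends to an input for $\mathcal F$. Give the labels of $A$ the LPR $L=n^2+1$, and those outside $A'$ the LPR $-L$. The extended eAUC is an integer multiple of $L$, contributed by the new labels, plus a term in $[0,n^2]$. An optimal ranking therefore lists all pairs with LPR $L$ first and all pairs with LPR $-L$ last. The two optima differ by a known constant. Sorted samples remain sorted, and rescaling to $[0,1]$ shrinks gaps by only a polynomial factor.

We may thus assume that $\mathcal F$ is *minimal*: it is not mergeable, but all its minors with fewer labels are. We need two lemmas.

The first is a variant of the hardness of reconstructing a lattice set from three projections (Gardner et al., 1999). Put $\pi_1(p,q)=p$, $\pi_2(p,q)=q$ and $\pi_3(p,q)=p-q$.

**Lemma A.** *From a 3-CNF formula with $m$ clauses, one can construct in polynomial time a set $X\subset\mathbb Z^2$ of $\Theta(m)$ points with coordinates $O(m^3)$, and multisets $T_1,T_2,T_3$ of a common size at most $|X|$, with $T_\nu$ taking values in $\pi_\nu(X)$. The formula is satisfiable if and only if some $Y\subseteq X$ has $\pi_\nu(Y)=T_\nu$ as multisets for $\nu=1,2,3$.*

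The second lemma turns a sample into a binary switch. Samples with constant LPRs serve as a background that leaves only two orders in contention.

**Lemma B.** *Let $\mathcal F$ be minimal. There are admissible orders $\sigma,\tau$, a bounded open set $U\subset\mathbb R^E$ on which their blocks are constant, rational vectors $u_1,u_2$, and a rational $c>0$ with the properties below. Let $B_1,\dots,B_r$ be the sets that are blocks of exactly one of the two orders. Put $\kappa_i=1$ for blocks of $\sigma$ and $\kappa_i=-1$ for blocks of $\tau$. Put $\ell_i(w)=w(B_i)/|B_i|$, so that on $U$*
$$
g_w(t):=N_\sigma(w,t)-N_\tau(w,t)=\sum_i\kappa_i|B_i|\,\mathbf 1\{\ell_i(w)>t\}.
$$

- **(B1)** *Each form $\ell_i(pu_1+qu_2)$ equals $\alpha_i\pi_{\nu(i)}(p,q)$ for some $\alpha_i$ and $\nu(i)$. Each of $\pi_1,\pi_2,\pi_3$ occurs with a nonzero coefficient.*

*For every large integer $\Lambda$, one can compute in time polynomial in $\Lambda$ a rational $\varepsilon\in[c/\Lambda,1]$, a rational vector $w^\circ$, and a multiset $\mathcal L$ of $O(\Lambda)$ bounded rationals, such that*
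$$
Z=\{w^\circ+\varepsilon(pu_1+qu_2):|p|,|q|\le c\},
\qquad
f_\rho(w)=e_\rho(w)+K\sum_{t\in\mathcal L}\phi_\rho(w,t)
$$
*satisfy the following.*

- **(B2)** *We have $Z\subset U$. The intervals $\ell_i(Z)$ are at mutual distance $\Omega(\varepsilon)$, and $\|g_z\|_1=O(\varepsilon)$ for $z\in Z$.*
- **(B3)** *Given rational $z\in Z$ and rational $y$ with $|y|\le\sqrt\Lambda$, one can compute in polynomial time a vector $w\in U$ with $f_\sigma(w)-f_\tau(w)=\varepsilon y$. The block averages of $\sigma$ and $\tau$ at $w$ are within $O(\varepsilon/\sqrt\Lambda)$ of those at $z$.*
- **(B4)** *At each $w\in U$, every admissible $\rho$ is dominated by $\sigma$ or by $\tau$, or has $f_\rho(w)\le f_\sigma(w)-\Lambda$.*

The lemmas are proved in Appendices A and B.

*The reduction.* Take the output of Lemma A. Let $s=|X|$, and let the integer $R=O(s^3)$ bound the absolute values of the coordinates. For $x=(p,q)\in X$, put
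$$
z_x=w^\circ+\frac{c\varepsilon}{R}(pu_1+qu_2),\qquad g_x=g_{z_x}.
$$
Define the target
$$
g^*(t)=\sum_i\kappa_i|B_i|\sum_{k\in T_{\nu(i)}}\mathbf 1\Big\{\ell_i(w^\circ)+\frac{c\varepsilon}{R}\alpha_ik>t\Big\}.
$$

For $Y\subseteq X$, the function $G_Y=\sum_{x\in Y}g_x-g^*$ is an integer-valued step function. It has bounded support because $\sum_i\kappa_i|B_i|=0$. Its jumps with index $i$ lie in $\ell_i(Z)$, so jumps with different indices cannot cancel. By (B1), $G_Y=0$ exactly when $Y$ solves the problem in Lemma A. By (B1) and (B2), distinct jump points are $\Omega(\varepsilon/R)$ apart. Hence, for a constant $c'>0$,
$$
G_Y\ne0\quad\Longrightarrow\quad\|G_Y\|_2^2\ge\Delta:=c'\varepsilon/R. \tag{3.2}
$$

Define $y_x$ by
$$
\varepsilon y_x=\Big\langle g_x,\;g^*-\tfrac12g_x+\sum_{x'\ne x}N_\tau(z_{x'},\cdot)\Big\rangle.
$$
The second argument is $O(s)$ pointwise, so $|y_x|=O(s)$ by (B2). Take $\Lambda=(Cs^2R)^2$ for a large integer constant $C$, and obtain $w_x$ from $(z_x,y_x)$ by (B3). The input consists of the $s$ samples $w_x$ and, for each $t\in\mathcal L$, a sample with all LPRs equal to $t$.

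The order of a constant sample does not matter. For the sample $w_x$ with order $\rho$, expression (2.2) is $f_\rho(w_x)+O(s)$. By (B4), some optimal solution therefore uses only $\sigma$ and $\tau$ on these samples.

Let $V(Y)$ be the value when exactly the samples indexed by $Y$ use $\sigma$. Using (2.2) for the interactions with constant samples and (2.3) for the others,
$$
V(Y)-V(\emptyset)=\sum_{x\in Y}\Big(\varepsilon y_x-\Big\langle g_{w_x},\sum_{x'\ne x}N_\tau(w_{x'},\cdot)\Big\rangle\Big)-\sum_{\{x,x'\}\subseteq Y}\langle g_{w_x},g_{w_{x'}}\rangle,
$$
where the last sum is over unordered pairs of distinct points. By (B3), replacing each $w_x$ by $z_x$ changes each of the $O(s^2)$ pairwise inner products by $O(\varepsilon/\sqrt\Lambda)$. Substituting the definition of $y_x$ gives
$$
V(Y)=V(\emptyset)+\tfrac12\|g^*\|_2^2-\tfrac12\|G_Y\|_2^2+O\big(s^2\varepsilon/\sqrt\Lambda\big).
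$$

For large $C$, the error is at most $\Delta/8$. Put $V_0=V(\emptyset)+\frac12\|g^*\|_2^2$, which is computable in polynomial time. A satisfiable formula gives $\mathrm{OPT}\ge V_0-\Delta/8$. By (3.2), an unsatisfiable one gives $\mathrm{OPT}\le V_0-3\Delta/8$. The gap is inverse polynomial in $s$, and it remains so after extending to the original constraint and rescaling.

Rounding the LPRs to a sufficiently fine grid of inverse polynomial spacing preserves a gap, which proves strong NP-hardness. Appending samples with all LPRs zero adds a known constant to (2.1). Polynomially many of them make $M^{-\gamma}$ smaller than the gap. This proves part 2.

Finally, only $O(m)$ samples are unsorted. ETH excludes $2^{o(m)}$-time algorithms for 3-SAT with $m$ clauses (Impagliazzo et al., 2001), which proves part 3. ∎

### 3.2 The criterion for DAG hierarchies

A *route* to a label $v$ is a directed path from a root to $v$. An edge $u\to v$ is *essential* if some route to $u$ avoids all other parents of $v$. Let $H^\circ$ be the DAG of essential edges, which can be found by one graph search per edge. A *twin forest* is a DAG in which any two labels with a common child have the same parents and the same children.

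Part 1 of the next theorem is due to Sidney (1975). We include its short proof because part 2 uses it.

**Theorem 2.** *Let $H$ be a DAG.*

1. *$\mathcal F_{\rm AND}(H)$ is mergeable.*
2. *$\mathcal F_{\rm OR}(H)$ is mergeable if and only if $H^\circ$ is a twin forest. If it is not, every deterministic rule that chooses each sample's order from that sample's LPRs alone loses $\Omega(M^2)$ on some input.*

**Proof.** *Part 1.* Let $\sigma$ be the unique best order, with prefixes $A_k$, and let $S$ be a maximizer at $(w,t)$. Subtracting $t$ from $w$, assume $t=0$. The family is closed under union and intersection, and
$$
w(A_k\cap S)+w(A_k\cup S)=w(A_k)+w(S).
$$
Each term on the left is at most $w(S)$, so each is at least $w(A_k)$.

Move $S$ to the front of $\sigma$, keeping the order within $S$ and within its complement. The new prefixes are the sets $A_k\cap S$, when the $k$th label lies in $S$, and $A_k\cup S$ otherwise. The own value does not decrease, so by uniqueness $S$ was already a prefix.

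*Part 2, reduction to $H^\circ$.* Call a route to $v$ minimal if its vertex set is inclusion-minimal among routes to $v$. Every edge of a minimal route is essential, since otherwise the route has a shortcut. Conversely, let $u\to v$ be essential. Take a minimal route to $u$ that avoids the other parents of $v$. Appending $v$ gives a minimal route to $v$. Every member of $\mathcal F_{\rm OR}(H)$ is a union of minimal routes. So $H$ and $H^\circ$ define the same constraint, and we may work in $H^\circ$, where every edge ends a minimal route.

*Part 2, sufficiency.* In a twin forest, two parent sets are equal or disjoint, and exchanging two members of a parent set is an automorphism. Let $\sigma$ be the unique best order. In each parent set, the member that comes first in $\sigma$ has the largest LPR, since otherwise an exchange would improve $\sigma$. Call this member the leader.

The edges leaving leaders form a forest, and $\sigma$ is the best order for this forest. By exchanges with leaders, any member of $\mathcal F_{\rm OR}$ becomes a set allowed by the forest, with the same size and no smaller weight. Part 1, applied to the forest, shows that $\sigma$ is extremal for $\mathcal F_{\rm OR}$.

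*Part 2, necessity.* We use a fact valid for every constraint.

> $(\star)$ If two inclusion-minimal members of $\mathcal F$ containing a set $W$ have different sizes, then some $w$ has no extremal order.

To see this, let $P$ be the larger one. Put a very large LPR on $W$, zero on $P\setminus W$, and $-1$ elsewhere. At $t=1/(2K)$, the only maximizer is $P$. At $t=K+1$, every maximizer contains $W$ and is smaller than $P$. By minimality of $P$, no order passes through both.

Now suppose that every $w$ has an extremal order. We show that $H^\circ$ is a twin forest. By $(\star)$, all minimal routes to $v$ have the same size, which we call the height of $v$. Initial segments of minimal routes are minimal, so every edge of $H^\circ$ raises the height by one. Let $a$ and $b$ have a common child $v$. They have the same height.

Suppose that $a'$ is a parent of $a$ but not of $b$. Let $A$ be a route to $a'$, and put $W=A\cup\{v\}$. Then $W\cup\{a\}$ is a minimal member containing $W$. The union of $W$ with a route to $b$ contains another minimal member. By considering heights, this member must include $b$ and a parent of $b$ outside $A$. It is therefore larger, contradicting $(\star)$. Hence $a$ and $b$ have the same parents.

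Suppose next that $x$ is a child of $a$ but not of $b$. Let $A$ be a route to a common parent of $a$ and $b$, or $\emptyset$ if they are roots. Put very large LPRs on $A$, the values $(0,1,4,20)$ on $(a,b,x,v)$, and very negative LPRs elsewhere. The only maximizer at $t=4$ is $A\cup\{b,v\}$, and the only one at $t=2$ is $A\cup\{a,x,v\}$. These are not nested, a contradiction.

Thus, if $H^\circ$ is not a twin forest, some $w$ has no extremal order, and the constraint is not mergeable. After rescaling $w$ to $[0,1]^E$, calculation (3.1) applies to whichever order a rule selects for it. ∎

### 3.3 A nearly optimal ranking for every constraint

The quadratic loss can be avoided by choosing the orders jointly. We combine a convex relaxation in the manner of Skutella (2001) with the rounding method of Beck and Fiala (1981).

**Theorem 3.** *For every fixed $\mathcal F$ and LPRs in $[0,1]$, a consistent ranking of value at least*
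$$
\mathrm{OPT}-2K^2(K+2+\log_2M)^4
$$
*can be found in deterministic polynomial time.*

**Proof.** Write $N_{m\sigma}=N_\sigma(w_m,\cdot)$, regarded as a function on $[0,1]$. For each $m$, let $(x_{m\sigma})_\sigma$ be a probability vector on the admissible orders. Define
$$
G(x)=\sum_{m,\sigma}x_{m\sigma}N_{m\sigma},
\qquad
Q(x)=\sum_{m,\sigma}x_{m\sigma}\Big(e_\sigma(w_m)+\tfrac12\|N_{m\sigma}\|_2^2\Big)-\tfrac12\|G(x)\|_2^2 .
$$
At integral points, $Q$ equals (2.3) up to its constant. It is a concave quadratic, so an exact maximizer $x^*$ can be computed in polynomial time (Kozlov et al., 1979).

For each $m$, the partial derivatives of $Q$ at $x^*$ agree on the support of $(x^*_{m\sigma})_\sigma$. Every feasible $x$ supported within the support of $x^*$ therefore satisfies
$$
Q(x)=Q(x^*)-\tfrac12\|G(x)-G(x^*)\|_2^2. \tag{3.3}
$$

At most $2^KM$ different block averages occur. Number them increasingly within $\{1,\dots,2^\lambda\}$, where $\lambda=K+\lceil\log_2M\rceil$. For a dyadic interval $I$ of these numbers, let $a_{I,m\sigma}$ count the labels whose block average under $(m,\sigma)$ has its number in $I$. Then $\sum_Ia_{I,m\sigma}=\Gamma:=K(\lambda+1)$. The *load* of $I$ is $\sum_{m,\sigma}a_{I,m\sigma}x_{m\sigma}$.

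Start at $x^*$, and never change a coordinate that is 0 or 1. Suppose that $k>0$ coordinates are fractional. Call $I$ heavy if its coefficients on these coordinates sum to more than $2\Gamma$. Fewer than $k/2$ intervals are heavy, and at most $k/2$ samples have a fractional coordinate. Some nonzero direction therefore preserves all heavy loads and all sample totals. Move along it until another coordinate becomes integral, and repeat.

A load changes only after its interval ceases to be heavy, and then by at most $2\Gamma$ in total. For each $t$, the value $G(x)(t)$ is a sum of at most $\lambda+1$ loads. The final integral point thus has $\|G(x)-G(x^*)\|_\infty\le2K(\lambda+1)^2$. Apply Chain-Merge to the selected orders and use (3.3). ∎

## 4 Examples

### 4.1 Four labels

Consider the edges $1\to2\to4$ and $3\to4$ under the OR constraint. For $w=(0.2,0.2,0,1)$, the unique best order is $(3,4,1,2)$, with own value $3.6$. The order $(1,2,4,3)$ has own value $3.4$. Now add a second sample with all LPRs equal to $0.2$. By (2.1), the two orders give pooled values $11.2$ and $11.8$, respectively. The second sample reverses the correct choice of parent in the first.

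All three edges are essential, and labels 2 and 3 have different parents. By Theorems 1 and 2, this hierarchy is strongly NP-hard, although deleting one edge leaves a forest. In scheduling terms, weighted completion time with unit jobs and OR-precedence is strongly NP-hard on disjoint copies of one four-job in-tree.

Four labels are necessary. With at most three, a label with two essential incoming edges has two roots as its parents, and the graph is a twin forest.

### 4.2 Network construction on pentagons

In network construction, also called expanding search, edges are built outward from a root so as to minimize the weighted sum of the times at which vertices are reached. Take five-cycles with unit edges that share only the root.

Each cycle is a sample with labels $1,2,3,4$. Its constraint consists of the unions of an initial and a final segment of this list. The sets $\{1,2\}$ and $\{2,3,4\}$ are both minimal members containing label 2. By $(\star)$ and Theorem 1, the problem is strongly NP-hard. So the cactus hardness of Wang and Averbakh (2022) holds even when every cycle is the same unit pentagon.

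## 5 Conclusions

For a fixed constraint, merging separately optimized samples is exact whenever any polynomial-time method is, unless P = NP. Under the OR constraint, this happens precisely for twin forests with inessential edges added. For the other DAGs, ETH makes an exponential dependence on the number of unsorted samples unavoidable, but a joint relaxation reduces the additive loss from order $M^2$ to $O(\log^4M)$.

These are worst-case statements over LPR inputs, and the algorithms are not polynomial in $K$. We do not know whether a constant additive error is attainable for every fixed constraint.

## Appendix A: Proof of Lemma A

We pass through 1-in-3 satisfiability (Schaefer, 1978). Replace each clause $a\vee b\vee c$ by the triples $(\neg a,y_1,y_2)$, $(b,y_2,y_3)$ and $(\neg c,y_3,y_4)$, with fresh variables, and require exactly one true literal in each triple. This standard transformation preserves satisfiability. Let $k=3m$ be the number of triples and put $L=k+1$.

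Choose distinct multiples of $L$ in $[0,5kL)$: a number $Q_v$ for each variable $v$, and numbers $Q_{C,0},Q_{C,1}$ for each triple $C$. For each of the at most $6k$ literals $\lambda$, choose a distinct multiple $P_\lambda$ of $6kL$, of size $O(k^3)$.

Write $[p,q;d]$ for the pair consisting of a *lower* point $(p,q)$ and an *upper* point $(p+d,q+d)$. Suppose that $v$ occurs in the triples $C_0,\dots,C_{d-1}$, where $1\le d<L$. For each $\lambda\in\{v,\neg v\}$, put the following into $X$:

- the long pair $[P_\lambda,Q_v;d]$;
- the short pairs $[P_\lambda+i,Q_{C_i,b_i};1]$ for $0\le i<d$, where $b_i$ is the truth value of the literal of $v$ in $C_i$ when $\lambda$ is true.

There are $\Theta(k)$ points. The form $p-q$ is constant on each pair and takes different values on different pairs. Define the multisets as follows:

- $T_1$ contains $P_\lambda,\dots,P_\lambda+d$ once each, for every $\lambda$.
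- $T_2$ contains $Q_v$ and $Q_v+d$ once each, for every $v$. For every $C$, it contains $Q_{C,1}+1$ and $Q_{C,0}$ once each, and $Q_{C,1}$ and $Q_{C,0}+1$ twice each.
- $T_3$ contains the value of $p-q$ on each pair once.

Each multiset has as many elements as there are pairs.

The condition on $T_3$ says that $Y$ takes one point from each pair. Given this, the condition on $T_1$ leaves exactly two possibilities for each $\lambda$. Either the long pair is lower and all short pairs are upper, or the long pair is upper and all short pairs are lower. Call $\lambda$ true in the first case.

The condition at $Q_v$ says that exactly one of $v,\neg v$ is true. The conditions at $Q_{C,1}$ and $Q_{C,0}$ say that $C$ has one true literal and two false ones. Solutions $Y$ thus correspond to 1-in-3 assignments. ∎

## Appendix B: Proof of Lemma B

### B.1 Preliminaries

Minimality enters through the following fact.

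> $(\dagger)$ Let $S\in\mathcal F\setminus\{\emptyset,E\}$. An order with the largest own value among the admissible orders through $S$ dominates all of them.

Indeed, these orders are the concatenations $\rho=\rho'\rho''$ of admissible orders of $\mathcal F[\emptyset,S]$ and $\mathcal F[S,E]$. We have $e_\rho=e_{\rho'}+e_{\rho''}+\text{const}$, and
$$
\phi_\rho(w,t)=\max\{\phi_{\rho'}(w,t),\;w(S)-t|S|+\phi_{\rho''}(w,t)\}.
$$
Both minors are mergeable, which proves $(\dagger)$.

A *wall* is a hyperplane of vectors $w$ defined by one of the following conditions:

- two distinct orders have the same own value;
- two distinct nonempty sets have the same average;
- the points $(|A|,w(A))$ of three distinct sets, not all of the same size, are collinear.

The last condition defines a hyperplane because three distinct 0/1 vectors are affinely independent. The walls are rational, finite in number, and invariant under adding a constant to $w$. A *cell* is a component of their complement.

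Call $S$ a *vertex* for $w$ if it is the only maximizer at $(w,t)$ for some $t$. On a cell, the vertices, the blocks of every order, and all comparisons of own values are constant. There, an order is extremal exactly when it passes through every vertex. Its blocks are then the differences of consecutive vertices.

Once $\sigma$ and $\tau$ are chosen, we write
$$
d=e_\sigma-e_\tau,\qquad D=\phi_\sigma-\phi_\tau,\qquad \Psi=f_\sigma-f_\tau.
$$
On $U$, and by continuity on its closure,
$$
D(w,t)=\sum_i\kappa_i|B_i|\,(\ell_i(w)-t)_+. \tag{B.1}
$$

### B.2 Choosing the two orders

**Case 1: some $w$ has no extremal order.** This is an open condition, so take a rational $w^*$ in a cell with this property. List its vertices by size. If every two consecutive vertices lay on a common admissible order, splicing these orders would give an extremal one. Hence some consecutive vertices $S,S'$ lie on no common admissible order. Neither is $\emptyset$ or $E$. They tie at some $t_0$, and no third set is a maximizer there, because $w^*$ lies on no wall.

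Let $\sigma$ and $\tau$ be the best orders through $S$ and $S'$, respectively. Let $U$ be a small ball around $w^*$ inside its cell. Near $t_0$,
$$
D(w^*,t)=(|S'|-|S|)(t-t_0), \tag{B.2}
$$
so $D(w^*,\cdot)$ changes sign. This forces $r\ge4$. Otherwise the two block partitions either coincide or differ by splitting one block into two, and convexity of $(\cdot)_+$ gives (B.1) a constant sign.

**The remaining cases.** Suppose now that every $w$ has an extremal order. Since $\mathcal F$ is not mergeable, some $\sigma$ is the unique best order, but is not extremal, on a nonempty open set. On the open set of vectors strictly decreasing along $\sigma$, it is the unique best order and is extremal.

The region where $\sigma$ is the unique best order is open and convex. Join the two open sets by a segment with rational endpoints in cells, chosen so that it never meets two walls at one point. Along this segment there is a rational $w^*$, on exactly one wall, such that $\sigma$ is extremal in one adjacent cell and not in the other. Let $U$ be a small open half-ball around $w^*$ in the latter cell. The order $\sigma$ is the unique best order at $w^*$ and on $U$.

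Choose a vertex $S'$ for $U$ through which $\sigma$ does not pass. Let $\tau$ be the best order through $S'$ on $U$. An extremal order exists on $U$ and passes through $S'$, so $\tau$ is extremal there by $(\dagger)$. By continuity, both $\sigma$ and $\tau$ are extremal at $w^*$. Thus
$$
d(w^*)>0,\qquad D(w^*,\cdot)=0,\qquad D(w,\cdot)\le0\quad(w\in U). \tag{B.3}
$$
Let $P$ and $P'$ be the blocks of $\tau$ on $U$ immediately before and after the cut at $S'$.

**Case 2: $P$ and $P'$ have different averages under $w^*$.** Choose a rational $t_0$ strictly between these averages. Near $t_0$, the function $t\mapsto\max_{A\in\mathcal F}(w^*(A)-t|A|)$ has slope $-|S'|$. All maximizers at $(w^*,t_0)$ therefore have size $|S'|$. One of them is a prefix $S\ne S'$ of $\sigma$. A third would put $w^*$ on two different walls, so $S$ and $S'$ are the only ones. On $U$ we have $w(S')>w(S)$, because $S'$ is a vertex.

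A label in $S\setminus S'$ lies in a block of $\sigma$ with $w^*$-average above $t_0$, and in a block of $\tau$ with $w^*$-average below $t_0$. The opposite holds for a label in $S'\setminus S$. These are four distinct blocks, none common to both orders. Again $r\ge4$.

**Case 3: $P$ and $P'$ have the same average under $w^*$.** We treat this case in Section B.4.

### B.3 Construction in Cases 1 and 2

In both cases, $S$ is the only prefix of $\sigma$ that is a maximizer at $(w^*,t_0)$, and $S'$ is the only such prefix of $\tau$. So no block has $w^*$-average $t_0$. Call a block *high* or *low* according to the side of $t_0$ on which this average lies. The high blocks of $\sigma$ partition $S$, and those of $\tau$ partition $S'$.

The multiset $\mathcal L$ will consist of $n_0\Lambda$ copies of a level close to $t_0$ and $n_1\Lambda$ copies of a second bounded level $t_1$. Here $n_0$ is a large integer constant and $n_1\in\{0,1\}$.

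*Property (B4).* By $(\dagger)$, orders through $S$ or $S'$ are dominated by $\sigma$ or $\tau$. For every other admissible $\rho$, continuity gives $\phi_\sigma-\phi_\rho\ge c_0>0$ on a fixed neighborhood of $(w^*,t_0)$. Shrink $U$ accordingly. Then
$$
f_\sigma-f_\rho\ge K\Lambda\,(n_0c_0-O(1))-O(1),
$$
with implied constants independent of $n_0$. For large $n_0$, this is at least $\Lambda$.

*Property (B1).* Form a graph on $B_1,\dots,B_r$ in which each label of their union is an edge joining its block in $\sigma$ to its block in $\tau$. Every component has at least three blocks, since a component with two would consist of equal sets.

Put $\mu_i(u)=\kappa_iu(B_i)$. If $B_i$ and $B_k$ are distinct blocks in one component, a signed sum of unit vectors along a path gives a vector $v_{ik}$ with $\mu_i=1$, $\mu_k=-1$, and all other $\mu$'s zero.

Define
$$
b_i=n_0\mathbf 1\{B_i\text{ is high}\}+n_1\mathbf 1\{\ell_i(w^\circ)>t_1\},
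\qquad
\beta(u)=\sum_ib_i\mu_i(u).
$$
We select three blocks $B_i,B_j,B_k$ in one component, with $B_i$ and $B_j$ on the same side of $t_0$. There are three possibilities.

1. Some component has three blocks on one side. Choose these, and set $n_1=0$ and $u_2=v_{ik}$.
2. No component does, and there are at least two components. Then each component has blocks on both sides. Make any such selection of $i,j,k$, take $B_{k'},B_{l'}$ on opposite sides in another component, and set $n_1=0$.
3. No component does, and there is only one component. Since $r\ge4$, it has exactly two blocks on each side. Let $B_{k'},B_{l'}$ be the two other than $B_i,B_j$. Set $n_1=1$, and let $t_1$ be the midpoint of $\ell_{k'}(w^\circ)$ and $\ell_{l'}(w^\circ)$.

The numbers $b_1,\dots,b_r$ do not depend on the choice of $w^\circ\in U$, because the order of the block averages is constant on $U$. In all three possibilities $b_i=b_j$. In the last two we have $b_{k'}\ne b_{l'}$, and we put $u_2=v_{ik}+\theta v_{k'l'}$, with $\theta$ chosen so that $\beta(u_2)=0$. Always put $u_1=v_{ji}$. Then
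$$
\beta(u_1)=\beta(u_2)=0. \tag{B.4}
$$
On $pu_1+qu_2$, we have $\mu_j=p$ and $\mu_i=q-p$. The other $\mu$'s are multiples of $q$ that sum to $-q$. This proves (B1).

*The base point in Case 1.* Put $\varepsilon=1$ and $w^\circ=w^*$. By (B.2), there is a rational $t_0'=t_0+O(1/n_0)$ such that
$$
n_0D(w^*,t_0')+n_1D(w^*,t_1)=0.
$$
Use $t_0'$ as the first level. For large $n_0$, it still separates the high and low blocks. We obtain $\Psi(w^\circ)=d(w^*)=O(\varepsilon)$.

*The base point in Case 2.* Use $t_0$ as the first level. Fix a rational direction $u$ pointing from $w^*$ into $U$, and put $w^\circ=w^*+\varepsilon u$. By (B.1), the quantity
$$
n_0D(w^\circ,t_0)+n_1D(w^\circ,t_1)
$$
is affine in small $\varepsilon>0$. It tends to zero by (B.3). It is negative, by (B.3) and because $D(w^\circ,t_0)=w^\circ(S)-w^\circ(S')<0$. It therefore equals $-\eta\varepsilon$ for a rational constant $\eta>0$. Choose
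$$
\varepsilon=\frac{d(w^*)}{K\eta\Lambda}.
$$
Then $\Psi(w^\circ)=d(w^\circ)-d(w^*)=O(\varepsilon)$.

*Property (B2).* The numbers $\ell_i(w^\circ)$ are at distance $\Omega(\varepsilon)$ from one another and from the levels in $\mathcal L$. In Case 1, these distances are positive constants. In Case 2, each difference is an affine function of $\varepsilon$ that is nonzero for small $\varepsilon>0$. The distance from $w^\circ$ to the boundary of $U$ is also $\Omega(\varepsilon)$. For small $c$, this gives the first two assertions of (B2).

The bound $\|g_z\|_1=O(\varepsilon)$ is immediate in Case 1. In Case 2, differentiating (B.1) at $w^*$ and using (B.3) shows that $\sum_i\kappa_i|B_i|\mathbf 1\{\ell_i(w^*)>t\}$ vanishes almost everywhere. The bound follows because $z-w^*=O(\varepsilon)$.

*Property (B3).* There is a ball of radius $\Omega(\varepsilon)$ around $w^\circ$, inside $U$, on which no $\ell_i$ crosses a level in $\mathcal L$. On this ball, (B.1) gives
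$$
\Psi(w)=\Psi(w^\circ)+(d+K\Lambda\beta)(w-w^\circ).
$$
For small $c$, the set $Z$ lies in the concentric ball of half the radius. By (B.4), $\Psi(z)=O(\varepsilon)$ on $Z$.

The form $\beta(u)$ is $n_0(u(S)-u(S'))$ plus a form independent of $n_0$, so it is nonzero for large $n_0$. Fix a rational $u_0$ with $\beta(u_0)=1$, and put
$$
w=z+\xi u_0,\qquad \xi=\frac{\varepsilon y-\Psi(z)}{d(u_0)+K\Lambda}=O\big(\varepsilon/\sqrt\Lambda\big).
$$
For large $\Lambda$, this point stays in the ball and satisfies (B3).

### B.4 Construction in Case 3

Subtract a constant from all coordinates so that $w^*(P)=w^*(P')=0$. The unique wall through $w^*$ has normal
$$
h=\frac{\mathbf 1_P}{|P|}-\frac{\mathbf 1_{P'}}{|P'|}.
$$
Put $A_0=S'\setminus P$. Since $\tau$ is extremal at $w^*$, the sets $A_0$, $A_0\cup P$ and $A_0\cup P\cup P'$ are maximizers at $(w^*,0)$.

Any other maximizer $A$ gives a collinear triple with $A_0$ and $A_0\cup P$. The normal of the corresponding wall is
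$$
|P|(\mathbf 1_A-\mathbf 1_{A_0})-(|A|-|A_0|)\mathbf 1_P,
$$
and it must be a multiple of $h$. Hence $\mathbf 1_A-\mathbf 1_{A_0}$ lies in the span of $\mathbf 1_P$ and $\mathbf 1_{P'}$, which leaves only $A=A_0\cup P'$.

It follows that $A_0$ is the only maximizer at $w^*$ for slightly positive $t$, and $A_0\cup P\cup P'$ is the only one for slightly negative $t$. Since $\sigma$ is extremal at $w^*$, it passes through both. If either set differed from $\emptyset$ and $E$, then $(\dagger)$ would make $\sigma$ dominate $\tau$ on $U$. This would make $\sigma$ extremal on $U$, a contradiction. Thus $A_0=\emptyset$, $S'=P$ and $P\cup P'=E$.

At $w^*$, the point $(|A|,w^*(A))$ of each $A\in\mathcal F\setminus\{\emptyset,P,P',E\}$ lies strictly below the chord joining the points of $\emptyset$ and $E$. This persists on $U$ if $U$ is small. On $U$, the point of $P'$ also lies strictly below the chord.

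Every admissible order that does not pass through $P$, including $\sigma$, is therefore a single block on $U$. Since $\sigma$ is the best order, it dominates all of these. Orders through $P$ are dominated by $\tau$, by $(\dagger)$. This proves (B4).

The blocks $B_i$ are $E$, $P$ and $P'$. Let $u_1$ be the unit vector of a label in $P$, and let $u_2$ be minus the unit vector of a label in $P'$. The sums of $pu_1+qu_2$ over the three blocks are $p-q$, $p$ and $-q$. This proves (B1).

Let $\mathcal L$ consist of $\Lambda$ copies of $0$, and put
$$
\varepsilon=\frac{d(w^*)}{K\Lambda},\qquad w^\circ=w^*+\varepsilon h.
$$
The three block averages at $w^\circ$ are $0$, $\varepsilon/|P|$ and $-\varepsilon/|P'|$. Property (B2) follows for small $c$.

Finally, $D(w^\circ,0)=-\varepsilon$, so $\Psi(w^\circ)=O(\varepsilon)$. For $z\in Z$, equation (B.1) gives $|D(z,0)+\varepsilon|\le4c\varepsilon$. Hence $|\Psi(z)|\le4c\,d(w^*)+O(\varepsilon)$. Put
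$$
w=z+\xi w^*,\qquad \xi=\frac{\varepsilon y-\Psi(z)}{d(w^*)}.
$$
Adding a multiple of $w^*$ changes none of the three block averages, so $w$ stays on the same side of the wall. Also $|\xi|\le4c+O(1/\sqrt\Lambda)$. Thus $w\in U$ for small $c$ and large $\Lambda$, and
$$
\Psi(w)=\Psi(z)+\xi\,d(w^*)=\varepsilon y.
$$
This proves (B3). ∎
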